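# An Occam's Razor for Manipulating a Stackelberg Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

A follower can probe a Stackelberg leader by reporting fake payoffs and observing her optimal commitments. Chen, Deng, Gan and Li use such queries to learn her payoffs and then manipulate her optimally, at a cost polynomial in the number of her actions. We show that the query cost of manipulation is governed by the description length of her payoffs instead.

Suppose the follower has $n$ actions, may report any payoff matrix, and knows a finite class $\mathcal U$ containing the leader's matrix. Then $O(n^2\log|\mathcal U|)$ queries elicit an outcome within any prescribed $\varepsilon$ of the best he could guarantee with full information. The bound is independent of the number of leader actions, of $\varepsilon$, of the precision of the payoffs, and of how she breaks ties. Some classes require $\Omega(n\log|\mathcal U|/\log n)$ queries. By contrast, learning which outcomes are inducible can take $\Omega(|\mathcal U|)$ queries.

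The upper bound does not limit running time. For games given by circuits, polynomial-time manipulation is impossible in general if one-way functions exist, while an approximate form of it is possible if $\mathsf P=\mathsf{NP}$.

## 1 Introduction

A leader who optimizes her commitment against a follower's reported payoffs gives him a reason to lie [Gan et al., 2019]. If he knows her payoffs, he can make any outcome that gives her at least her maximin value an equilibrium [Birmpas et al., 2021]. Her obvious defence is to keep her payoffs secret. Chen et al. [2025] showed that this defence fails in explicitly given games: by trying out fake types, the follower can reconstruct enough of her matrix to manipulate her optimally.

That attack is polynomial in the size of the matrix. In many applications, however, the leader chooses a patrol schedule, a ranking or a policy, so the matrix has exponentially many rows. What she keeps secret is much shorter, such as the parameters of her objective. A well-used secret of $B$ bits can withstand about $2^B$ guesses, and we will see that reconstructing her incentives can take that long. This raises the question:

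> *How many queries does a secret of $B$ bits cost a manipulator, when the leader's action set is arbitrarily large?*

### 1.1 Main Result

For a follower with $n$ actions who may report any matrix, the answer is $O(n^2B)$ (Theorem 4.1). If the leader's matrix lies in a known finite class $\mathcal U$, then within

$$14n^2\ln|\mathcal U|+1$$

queries she makes a commitment that is $\varepsilon$-optimal for him. The benchmark is the most he could guarantee, against all tie-breaking rules, if he knew her matrix. When every column has an entry above her maximin value, it equals the benchmark of Birmpas et al. and Chen et al. The class is arbitrary, and no margin or non-degeneracy is assumed. With a margin in the benchmark, the theorem also covers perturbed payoffs and infinite classes.

Three further results delimit the theorem.

- **The dependence on $B$ is optimal.** Some classes require $\Omega(nB/\log n)$ queries (Proposition 8.1). For fixed $n\ge2$, the worst case is therefore $\Theta(B)$.
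- **Learning can be exponentially harder than manipulating.** From observed commitments, identifying the inducible outcomes can take $\Omega(2^B)$ queries, even for $n=2$ (Proposition 8.2).
- **A computational barrier can remain.** For games given by circuits, secrecy can defeat every polynomial-time follower if one-way functions exist. If $\mathsf P=\mathsf{NP}$, such a follower can approximately match any outcome that gives the leader a margin over her maximin value (Theorem 8.3).

### 1.2 Technique Overview

The core is a local-to-global statement (Theorem 4.2). If a policy never gives the follower more than $w$, then just $7n^2$ of its answers prove that a leader who gave them cannot be pushed much beyond $w$. A halving argument converts these certificates into a query bound. We construct them in three steps.

- First, a separation argument finds a *fallback* strategy, which the policy's answers show to be good for the leader against every follower action. It may combine exponentially many answers.
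- Second, we make the evidence local. We add a large bonus to one column of a reported type and choose the bonus by the KKM lemma. This gives a linear model of the column in which a single answer certifies any one entry. If the bonus can always be refused, the leader's answers in that column must be nearly maximal there, which also suffices.
- Third, we sparsify the fallback while preserving these models. Only $2n+1$ rows remain to be certified.

### 1.3 Related Work

**Imitative Deception.** The closest work is Chen et al. [2025]. Their algorithm learns more than ours and runs in time polynomial in the full matrix. Their oracles either test a nominated equilibrium or return a uniformly random one. Our bonus types descend from their idea of probing a column near its maximum. Our threats are a variant of the zero-sum threats of Birmpas et al. [2021].

**Exact Learning and Elicitation.** Halving [Littlestone, 1988] and its use with certificates [Hegedüs, 1995; Hellerstein et al., 1996] are standard. The new step is that certificates exist whose size is independent of the number of rows. Lahaie and Parkes [2004] use an optimizer's choices as equivalence queries, and Zhang et al. [2025] recover utilities from payments that make an agent indifferent. Both rely on money, which our follower does not have.

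**Learning to Commit.** In the opposite direction, a leader learns from best responses [Letchford et al., 2009], which can take exponentially many queries [Peng et al., 2019]. Balcan et al. [2025] study the leader's learning problem relative to a hypothesis class.

## 2 Preliminaries

### 2.1 Stackelberg Equilibrium

The leader has $m$ actions and payoffs $u\in[0,1]^{m\times n}$. The follower has $n$ actions and true payoffs $v\in[0,1]^{m\times n}$. A *profile* is a pair $s=(x,j)\in\Delta_m\times[n]$. For any matrix $h$, write $h(x,j)=\sum_i x_ih(i,j)$.

A *type* is any matrix $F\in\mathbb R^{m\times n}$. Its best-response regions are

$$R_j(F)=\{x\in\Delta_m:\ F(x,j)\ge F(x,k)\text{ for all }k\}.$$

The profile $(x,j)$ is *available* under $F$ if $x\in R_j(F)$. The set $\mathrm{SSE}(u,F)$ of strong Stackelberg equilibria consists of the available profiles that maximize $u$. A type is *normalized* if its entries lie in $[0,1]$. Every type can be normalized without changing its regions.

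### 2.2 Inducible SSEs

Let $M(u)=\max_x\min_ju(x,j)$. A profile is *inducible* if it lies in $\mathrm{SSE}(u,F)$ for some $F$.

**Theorem 2.1** (Birmpas et al. [2021]). *A profile $s$ is inducible if and only if $u(s)\ge M(u)$.*

We also use the following classical result.

**Theorem 2.2** (KKM; Knaster et al. [1929]). *Let $K_1,\dots,K_m\subseteq\Delta_m$ be closed. If every $\omega\in\Delta_m$ lies in some $K_i$ with $\omega_i>0$, then $\bigcap_iK_i\ne\emptyset$.*

## 3 Main Problem: Manipulation from Observed Commitments

The follower knows $v$ and a class $\mathcal U\ni u$. A *query* submits a type, and the leader's *answer* is a profile.

**Definition 1.** A matrix $u$ *$\delta$-explains* the answer $s$ to $F$ if $s\in\mathrm{SSE}(u',F)$ for some $u'\in[0,1]^{m\times n}$ whose entries are within $\delta$ of those of $u$. A *$\delta$-leader* with payoffs $u$ always gives an answer that $u$ $\delta$-explains. A $0$-leader is called *exact*.

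The leader may choose her perturbations and break ties adaptively. If $u$ $\delta$-explains the answer $s$ to $F$, then $s$ is available, and

$$u(s)\ge u(s')-2\delta\ \text{ for all available }s',\qquad\text{so}\quad u(s)\ge M(u)-2\delta. \tag{1}$$

### 3.1 Benchmarks

The full-information optimum is

$$\mathrm{OPT}(u)=\sup_F\ \min_{s\in\mathrm{SSE}(u,F)}v(s).$$

We also need a version with a margin $\rho>0$. With $\max\emptyset=-\infty$, let

$$M_w(u)=\max\Big\{\min_ku(x,k):\ x\in\Delta_m,\ v(x,k)\le w\text{ for all }k\Big\},$$

$$\mathrm{OPT}_\rho(u)=\sup\{w:\ \text{some }s\text{ has }v(s)>w\text{ and }u(s)>M_w(u)+\rho\}.$$

Thus $M_w(u)$ is what the leader can secure while certainly holding the follower to $w$. The value $\mathrm{OPT}_\rho(u)$ lies in $[0,1]$ and is non-increasing in $\rho$.

**Lemma 3.1.** *(i) If $u(s)>M(u)+\rho$, then $\mathrm{OPT}_\rho(u)\ge v(s)$. (ii) $\mathrm{OPT}(u)\le\sup_{\rho>0}\mathrm{OPT}_\rho(u)$.*

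Proofs omitted from the main text are in the appendices.

## 4 Main Theorem and Approach Overview

**Theorem 4.1.** *Let $\mathcal U\subset[0,1]^{m\times n}$ be finite and nonempty, and let $\varepsilon,\delta\in(0,1]$. Each guarantee below is achieved, for all $u\in\mathcal U$, by a deterministic follower strategy with at most $14n^2\ln|\mathcal U|+1$ queries.*

*(i) Against an exact leader, some answer $s$ has $v(s)\ge\mathrm{OPT}(u)-\varepsilon$.*

*(ii) Against a $\delta$-leader, some answer $s$ has $v(s)\ge\mathrm{OPT}_\rho(u)-\varepsilon$, where $\rho=30n^2\delta/\varepsilon$.*

If the leader's answer is a fixed function of the type, the follower can reproduce this outcome whenever he likes by repeating the report. The theorem rests on the following result, which does not mention $\mathcal U$.

**Theorem 4.2** (Short certificates). *Let $w\in\mathbb R$ and $\varepsilon,\delta\in(0,1]$. Let $f$ assign to every type $F$ an available profile $f(F)$ with $v(f(F))\le w$. Then there is a set $\mathcal C$ of at most $7n^2$ types with the following property. Every $u\in[0,1]^{m\times n}$ that $\delta$-explains $f(F)$ for each $F\in\mathcal C$ satisfies*

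$$\mathrm{OPT}_\rho(u)\le w+\varepsilon,\qquad\text{where }\rho=15n^2\delta/\varepsilon.$$

### 4.1 From Certificates to Queries

*Proof of Theorem 4.1.* For (ii), start with $V=\mathcal U$ and repeat these steps until $V$ is empty.

1. Choose a median $\theta$ of $\mathrm{OPT}_\rho$ on $V$. Then $V^+=\{u\in V:\mathrm{OPT}_\rho(u)\ge\theta\}$ and $V^-=\{u\in V:\mathrm{OPT}_\rho(u)\le\theta\}$ each contain at least half of $V$.
2. Submit a type for which every answer $s$ with $v(s)\le\theta-\varepsilon$ is $\delta$-explained by at most a $1-\frac1{7n^2}$ fraction of $V^+$.
3. If the answer has $v(s)>\theta-\varepsilon$, delete $V^-$. Otherwise, delete the matrices that do not $\delta$-explain it.

Suppose the type in Step 2 did not exist. Then every $F$ would have an answer $f(F)$, of value at most $\theta-\varepsilon$, that is explained by more than that fraction. Apply Theorem 4.2 with $w=\theta-\varepsilon$ and accuracy $\varepsilon/2$. By a union bound, some $u\in V^+$ explains $f$ on all of $\mathcal C$. Hence $\mathrm{OPT}_\rho(u)\le\theta-\varepsilon/2$, a contradiction.

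Each round deletes at least a $1/(14n^2)$ fraction of $V$, which gives the query bound. The true matrix explains every answer, so it can only be deleted as a member of $V^-$. In that round, $v(s)>\theta-\varepsilon\ge\mathrm{OPT}_\rho(u)-\varepsilon$.

For (i), Lemma 3.1(ii) and finiteness give a $\rho>0$ with $\mathrm{OPT}_\rho\ge\mathrm{OPT}-\varepsilon/2$ on all of $\mathcal U$. An exact leader is a $\delta$-leader for every $\delta$. Apply (ii) with accuracy $\varepsilon/2$ and sufficiently small $\delta$. ∎

### 4.2 Consequences

**Corollary 4.3.** *For every $u$, $\mathrm{OPT}(u)=\sup_{\rho>0}\mathrm{OPT}_\rho(u)$. If every column of $u$ has an entry above $M(u)$, then $\mathrm{OPT}(u)$ is the maximum of $v$ over all inducible profiles.*

**Corollary 4.4.** *Let $\rho,\varepsilon\in(0,1]$. Suppose every member of a possibly infinite class $\mathcal U$ is entrywise within $\rho\varepsilon/(32n^2)$ of one of $N$ matrices in $[0,1]^{m\times n}$. Then $14n^2\ln N+1$ queries to an exact leader elicit an answer worth at least $\mathrm{OPT}_\rho(u)-\varepsilon$.*

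For example, suppose the entries are $L$-Lipschitz, in the maximum norm, in $p$ secret parameters from $[0,1]$. Then $O\big(n^2p\log(2+\frac{nL}{\rho\varepsilon})\big)$ queries suffice.

Sections 5–7 prove Theorem 4.2. Fix $f,w,\varepsilon,\delta$ as in its statement, and write "explains" for "$\delta$-explains".

## 5 Finding Fallback Strategies

We may assume that **every answer of $f$ uses at most $n$ rows**. Given $f(F)=(x,k)$, replace $x$ by a vertex minimizing $v(\cdot,k)$ on the smallest face of $R_k(F)$ that contains $x$. Whenever $(x,k)$ is an SSE, so is every profile on this face. A certificate for the new answers is therefore one for the old answers. A vertex of $R_k(F)$ has at most $n$ nonzero entries.

Define

$$G_j=\{x\in\Delta_m:\ v(x,j)\ge w+\varepsilon\},\qquad J=\{j:G_j\ne\emptyset\}.$$

If $J=\emptyset$, then $\mathrm{OPT}_\rho\le w+\varepsilon$ holds trivially, so assume $J\neq\emptyset$. A type $F$ *offers* $j\in J$ if $G_j\subseteq R_j(F)$.

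**Lemma 5.1.** *Let $j\in J$. Suppose every row sum of $h\in\mathbb R^{m\times n}$ is negative and $h(x,j)<0$ on $G_j$. Obtain $F$ from $-h$ by multiplying column $j$ by a sufficiently large positive constant. Then $F$ offers $j$, and every available profile has $h(x,k)<0$.*

Let $A^j_k$ be the set of $y$ such that $f(F)=(y,k)$ for some normalized $F$ that offers $j$. Let $C^j_k$ be its closed convex hull. These sets record what the leader chooses in place of the offer. By Lemma 5.1 they cannot be separated, which yields the next lemma.

**Lemma 5.2.** *For every $j\in J$ there is $x^j\in\Delta_m$ such that:*

*(i) $x^j\in C^j_k$ for all $k\ne j$;*

*(ii) $(1-\alpha)x^j+\alpha g\in C^j_j$ for some $g\in G_j$ and $\alpha\in[0,1-\varepsilon]$;*

*(iii) $v(x^j,k)\le w$ for all $k$.*

In particular, every $A^j_k$ is nonempty.

## 6 Certifying One Entry at a Time

Fix a column $k$. For a matrix $u$, let $T_k=\max_iu(i,k)$, and define the *deficit vector* $d$ by $d_i=T_k-u(i,k)$.

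For a normalized type $F$ and $\omega\in\Delta_m$, let $F[\omega]$ be $F$ with the bonus $(3m/\delta)\,\omega$ added to column $k$. The bonus is *accepted* if $f(F[\omega])=(x,k)$ for some $x$ with $\omega\cdot x>0$.

**Definition 2.** Column $k$ is *transparent* if there is a normalized $F$ at which every bonus $\omega\in\Delta_m$ is accepted. Otherwise it is *opaque*.

This classification depends only on $f$. Intuitively, a bonus lets the leader obtain almost $T_k$ by putting a little probability on a rewarded row. The row she picks reveals where her deficit per unit of bonus is smallest.

**Lemma 6.1.** *If column $k$ is transparent, there are $\omega^k\in\Delta_m$ and types $Q^k_1,\dots,Q^k_m$ with the following property. Suppose $S\subseteq[m]$ is nonempty and $u$ explains $f(Q^k_i)$ for all $i\in S$. Then for some $\lambda\in[0,2m]$,*

$$d_i\ge\lambda\omega^k_i-4\delta\quad\text{for all }i\in[m],\qquad d_i\le\lambda\omega^k_i+4\delta\quad\text{for all }i\in S.$$

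**Lemma 6.2.** *Suppose column $k$ is opaque, $F$ is normalized, and $f(F)=(y,k)$. Then $F$ has a companion type $F'$ such that every $u$ explaining both $f(F)$ and $f(F')$ has $d\cdot y\le5\delta$.*

## 7 Constructing the Certificate

### 7.1 A Sparse Fallback

Lemma 6.1 assigns a vector $\omega^k$ to each transparent column. For an opaque column $k$, let

$$\mu^k_i=\sup\Big\{y_i:\ y\in\bigcup_{j\in J}A^j_k\Big\},$$

and set $\omega^k_i=1/\mu^k_i$ if $\mu^k_i>0$ and $\omega^k_i=0$ otherwise.

Let $\bar x$ be the average of the strategies $x^j$, $j\in J$. Consider the strategies $x$ supported within $\operatorname{supp}\bar x$ that satisfy

$$\omega^k\cdot x=\omega^k\cdot\bar x,\qquad v(x,k)=v(\bar x,k)\qquad\text{for all }k.$$

Let $\hat x$ be a vertex of this polytope. It uses at most $2n+1$ rows, and $v(\hat x,k)\le w$ for all $k$.

### 7.2 The Types

For each column $k$, put the following types in $\mathcal C$.

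- **Transparent $k$.** For each $j\in J$, include a normalized type that offers $j$ and whose answer $(y^{jk},k)$ satisfies
$$\omega^k\cdot y^{jk}\ge\sup_{y\in A^j_k}\omega^k\cdot y-\frac\delta{2m}.$$
Include $Q^k_i$ for all $i\in\operatorname{supp}\hat x$. If $k\in J$, let $g^k$ be a vertex of $G_k$ minimizing $\omega^k\cdot g$. It uses at most two rows $i$, and we include their types $Q^k_i$ too.
- **Opaque $k$.** For each $j\in J$, include any normalized type that offers $j$ and has an answer $(y^{jk},k)$ in column $k$. For each $i\in\operatorname{supp}\hat x$, include a normalized type with an answer $(y,k)$ such that $y_i\ge\mu^k_i/2$, together with its companion.

A column contributes at most $\max\{3n+3,\,5n+2\}\le7n$ types, so $|\mathcal C|\le7n^2$.

### 7.3 Proof of Theorem 4.2

Let $u$ explain $f$ on $\mathcal C$, and write $M=M(u)$. For $j\in J$, put

$$L_j=\max\Big\{M,\ \max_{g\in G_j}u(g,j)\Big\},$$

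and let $\bar L$ be the average of the $L_j$. By (1),

$$u(y^{jk},k)\ge L_j-2\delta\qquad\text{for all }j\in J,\ k\in[n]. \tag{2}$$

We claim that

$$u(\hat x,k)\ge\bar L-E\quad\text{for every }k,\qquad\text{where }E=15n\delta/\varepsilon. \tag{3}$$

**Transparent $k$.** Apply Lemma 6.1 with $S$ the set of rows whose types $Q^k_i$ we included. Set $\psi(x)=T_k-\lambda\,\omega^k\cdot x$. Then $\psi(x)\ge u(x,k)-4\delta$ for all $x\in\Delta_m$, and $\psi(x)\le u(x,k)+4\delta$ for $x$ supported in $S$. Using $\lambda\le2m$ and (2), every $y\in C^j_k$ satisfies

$$\psi(y)\ge\psi(y^{jk})-\delta\ge L_j-7\delta.$$

For $j\ne k$, Lemma 5.2(i) gives $\psi(x^j)\ge L_j-7\delta$.

For $j=k$, take $y=(1-\alpha)x^k+\alpha g$ from Lemma 5.2(ii). Since $\psi(g)\le\psi(g^k)\le u(g^k,k)+4\delta\le L_k+4\delta$,

$$(1-\alpha)\big(\psi(x^k)-L_k\big)=\big(\psi(y)-L_k\big)-\alpha\big(\psi(g)-L_k\big)\ge-11\delta.$$

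So $\psi(x^j)\ge L_j-11\delta/\varepsilon$ for every $j\in J$. Averaging gives $\psi(\hat x)=\psi(\bar x)\ge\bar L-11\delta/\varepsilon$. Since $\hat x$ is supported in $S$, we get $u(\hat x,k)\ge\bar L-15\delta/\varepsilon$.

**Opaque $k$.** Each $y\in A^j_k$ uses at most $n$ rows and has $y\le\mu^k$ entrywise. Hence every $y\in C^j_k$ satisfies $y\le\mu^k$ and $\omega^k\cdot y\le n$. By Lemma 5.2, $x^j\le y/\varepsilon$ entrywise for some such $y$. It follows that $\omega^k\cdot\hat x=\omega^k\cdot\bar x\le n/\varepsilon$, and that $\mu^k_i>0$ on $\operatorname{supp}\hat x$.

For $i\in\operatorname{supp}\hat x$, Lemma 6.2 and $d\ge0$ give $d_i\mu^k_i/2\le5\delta$, that is, $d_i\le10\delta\omega^k_i$. Therefore $d\cdot\hat x\le10n\delta/\varepsilon$. By (2), $T_k\ge\bar L-2\delta$. So

$$u(\hat x,k)=T_k-d\cdot\hat x\ge\bar L-12n\delta/\varepsilon.$$

This proves (3).

**From the average to every offer.** Some column has $u(\hat x,k)\le M$, so (3) gives $\bar L-M\le E$. All the $L_j$ are at least $M$, so $L_j-M\le n(\bar L-M)$, and hence $L_j-\bar L\le(n-1)E$. Using (3) again,

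$$\min_ku(\hat x,k)\ge L_j-nE=L_j-\rho\qquad\text{for all }j\in J.$$

Now let $w'\ge w+\varepsilon$, and let $(x,j)$ satisfy $v(x,j)>w'$. Then $x\in G_j$, and $\hat x$ is feasible in the definition of $M_{w'}(u)$. Thus $u(x,j)\le L_j\le M_{w'}(u)+\rho$. We conclude that $\mathrm{OPT}_\rho(u)\le w+\varepsilon$. ∎

## 8 Lower Bounds and Computation

In the next two propositions, $u$ is uniform in $\mathcal U$ and the follower may randomize. The leader is exact and uses a suitable deterministic tie-breaking rule.

**Proposition 8.1.** *For all $n\ge2$ and $D\ge1$, there are $v$ and a class of size $n^D$ on which $\mathrm{OPT}=1$, such that the expected number of queries until an answer of positive value is at least $D(n-1)/2$.*

**Proposition 8.2.** *For every $N$, there is a class of size $N$ with $n=2$ on which $q$ queries identify the set of inducible profiles with probability at most $(2q+1)/N$.*

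Proposition 8.2 concerns observed commitments, as in Section 3. It shows that Theorem 4.1 cannot be obtained by first learning an inducibility-equivalent matrix in the sense of Chen et al. [2025].

In a *succinct* game, rows are bit strings. Public circuits compute $v(i,j)$ from $(i,j)$, and $u_\theta(i,j)$ from $(\theta,i,j)$, where the string $\theta$ is the leader's secret. Types are submitted as circuits. Answers list their nonzero probabilities, which are rational.

**Theorem 8.3.** *Consider succinct games with an exact leader.*

*(i) If $\mathsf P=\mathsf{NP}$, a randomized follower obtains, with probability at least $2/3$, an answer worth at least $v(s)-2\varepsilon$ for every $s$ with $u(s)\ge M(u)+\varepsilon$. Here $1/\varepsilon$ is an integer. He runs in time polynomial in $n$, $1/\varepsilon$, the circuit sizes and the lengths of the answers.*

*(ii) If one-way functions exist, there is a family of polynomial-size games with $n=2$, a uniformly random secret and a randomized tie-breaking rule, with the following properties. A follower who knows the secret can efficiently force a profile with $v(s)=1$ and $u(s)\ge M(u)+1/4$. Every polynomial-time follower who does not know it receives only answers of value $0$, except with negligible probability.*

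## 9 Conclusion

When reports are unrestricted, each bit of a leader's secret costs a manipulator only $O(n^2)$ queries, however many actions she has. This holds even when her incentives are exponentially hard to learn. Against a follower with few actions and cheap queries, secrecy can therefore help only together with a very long secret, limits on his computation, or limits on his reports.

The strategy of Theorem 4.1 may use reports that are long and numerically extreme. We leave open whether its exact guarantee can be achieved with short reports. We also leave open the optimal cost per bit, which lies between $n/\log n$ and $n^2$ up to constants.

## A Omitted Proofs in Sections 3 and 4

**Proof of Lemma 3.1.** Part (i) follows from $M_w(u)\le M(u)$.

For (ii), let $w<\mathrm{OPT}(u)$. Choose $F$ all of whose SSEs have value above $w$, and let $s$ be one of them. Suppose $v(x,k)\le w$ for all $k$, and let $j$ be a best response to $x$ under $F$. Then $(x,j)$ is available but is not an SSE, so $\min_ku(x,k)<u(s)$. By compactness, $M_w(u)<u(s)$. Hence $\mathrm{OPT}_\rho(u)\ge w$ for small $\rho$. ∎

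**Proof of Corollary 4.3.** Apply Theorem 4.1(ii) with $\mathcal U=\{u\}$ and small $\delta$ to the exact leader who breaks ties by minimizing $v$. This gives $\mathrm{OPT}(u)\ge\mathrm{OPT}_\rho(u)-\varepsilon$ for all $\rho>0$ and $\varepsilon\in(0,1]$. Together with Lemma 3.1(ii), it proves the equality.

By Lemma 3.1(i) and Theorem 2.1,

$$\sup\{v(s):u(s)>M(u)\}\le\mathrm{OPT}(u)\le\max\{v(s):u(s)\ge M(u)\}.$$

If every column has an entry above $M(u)$, the first set of profiles is dense in the second. ∎

**Proof of Corollary 4.4.** Put $\delta=\rho\varepsilon/(32n^2)$, and let $\hat u$ be one of the $N$ matrices within $\delta$ of $u$. The leader is a $\delta$-leader with payoffs $\hat u$. Replacing $u$ by $\hat u$ changes $u(s)$ and $M_w(u)$ by at most $\delta$ each. Since $30n^2\delta/\varepsilon+2\delta\le\rho$, we have $\mathrm{OPT}_{30n^2\delta/\varepsilon}(\hat u)\ge\mathrm{OPT}_\rho(u)$. Apply Theorem 4.1(ii). ∎

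## B Omitted Proofs in Section 5

**Proof of Lemma 5.1.** For every $x$, some column has $h(x,k)<0$, and hence $F(x,k)>0$. Every best response $k$ therefore has $F(x,k)>0$, that is, $h(x,k)<0$. On the compact set $G_j$, the function $-h(\cdot,j)$ is bounded below by a positive number. A large multiplier thus makes $j$ a best response throughout $G_j$. ∎

**Proof of Lemma 5.2.** In $\mathbb R^{m\times n}$, let $K$ be the convex hull of the compact convex sets

$$\{ye_k^\top:y\in C^j_k\}\ \ (k\in[n]),\qquad\{-ge_j^\top:g\in G_j\},\qquad\{-x\mathbf 1^\top:x\in\Delta_m\}.$$

Suppose $0\notin K$. Then some $h$ has positive inner product with every point of $K$. This $h$ satisfies the hypotheses of Lemma 5.1, and $h(y,k)>0$ on $C^j_k$ for every $k$. Normalize the type given by that lemma. Its answer $(y,k)$ has $y\in A^j_k$ and $h(y,k)<0$, a contradiction.

So $0\in K$. There are weights $a_1,\dots,a_n,b,c\ge0$ summing to $1$, and points $x\in\Delta_m$, $g\in G_j$ and $y_k\in C^j_k$ (for $a_k>0$), such that

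$$a_ky_k=cx\quad(k\ne j),\qquad a_jy_j=cx+bg.$$

Summing coordinates gives $a_k=c$ for $k\ne j$, and $a_j=b+c>0$. Thus $y_j=(1-\alpha)x+\alpha g$ with $\alpha=b/(b+c)$. All answers have value at most $w$, so

$$w\ge v(y_j,j)\ge(1-\alpha)v(x,j)+\alpha(w+\varepsilon).$$

We have $v\ge0$ and $0\le w\le1-\varepsilon$. It follows that $1-\alpha\ge\varepsilon/(w+\varepsilon)\ge\varepsilon$ and that $v(x,j)\le w$. In particular $c>0$. For $k\ne j$, we then have $x=y_k\in C^j_k$, and so $v(x,k)\le w$. Take $x^j=x$. ∎

## C Omitted Proofs in Section 6

Put $\Lambda=3m/\delta$. We first record a fact used in both proofs. Let $F$ be normalized, let $\omega\in\Delta_m$, and let $u'\in[0,1]^{m\times n}$ have deficit vector $d'$ in column $k$. Some row $i_0$ has $\omega_{i_0}\ge1/m$. Put mass $\delta/3$ on $i_0$ and the rest on a row of zero deficit. This earns a bonus of at least $1$, which makes $k$ a best response. Hence

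$$D:=\min\{d'\cdot x:\ x\in R_k(F[\omega])\}\in[0,\delta/3]. \tag{4}$$

**Proof of Lemma 6.1.** Let $F$ witness transparency. Let $W_i$ be the set of $\omega$ for which $f(F[\omega])=(x,k)$ with $\omega_ix_i>0$. Every bonus is accepted, so the closures of the $W_i$ satisfy the hypothesis of Theorem 2.2. Let $\omega^k$ be a common point. For each $i$, choose $\omega\in W_i$ with $\|\omega-\omega^k\|_\infty\le\delta/(2m)$, and set $Q^k_i=F[\omega]$.

Fix $i\in S$ with its vector $\omega$, and let $f(Q^k_i)=(x,k)$. This answer is an SSE for some $u'$ within $\delta$ of $u$, so $x$ attains the minimum in (4). By linear programming duality, there are multipliers $\alpha_\ell\ge0$, $\ell\ne k$, such that

$$d'_r\ge D+\sum_{\ell\ne k}\alpha_\ell\big(F(r,k)-F(r,\ell)+\Lambda\omega_r\big)\qquad\text{for all rows }r.$$

Equality holds for $r=i$, because $x_i>0$.

Put $\alpha=\sum_\ell\alpha_\ell$ and $\lambda_i=\alpha\Lambda$. The inequality for $r=i_0$ gives $1\ge\alpha(3/\delta-1)$. So $\alpha\le\delta/2$ and $\lambda_i\le2m$. Since $F$ is normalized and $0\le D\le\delta/3$,

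$$d'_r\ge\lambda_i\omega_r-\delta\quad\text{for all }r,\qquad d'_i\le\lambda_i\omega_i+\delta.$$

Replacing $\omega$ by $\omega^k$ costs at most $\delta$, and replacing $d'$ by $d$ costs at most $2\delta$. Thus $d_r\ge\lambda_i\omega^k_r-4\delta$ for all $r$, and $d_i\le\lambda_i\omega^k_i+4\delta$. Both conclusions of the lemma now hold with $\lambda=\max_{i\in S}\lambda_i$. ∎

**Proof of Lemma 6.2.** Choose a bonus $\omega$ that is not accepted at $F$. Put $F'=F[\omega]$ and $s'=f(F')$. Either $s'$ lies in a column other than $k$, or its strategy earns no bonus. In both cases $s'$ is available under $F$.

Since $u$ explains $s'$, (4) gives $u(s')\ge T_k-2\delta-\delta/3$. Since $u$ explains $f(F)$, (1) gives $u(y,k)\ge u(s')-2\delta\ge T_k-5\delta$. ∎

## D Omitted Proofs in Section 8

**Proof of Proposition 8.1.** Use rows $0,\dots,D$. Let $v$ be $1$ on row $0$ and $0$ elsewhere. For $\sigma\in[n]^D$, let $u(0,j)=1-\frac1{2n}$ for all $j$, and let $u(i,j)=\mathbf 1[j\ne\sigma_i]$ for $i\ge1$.

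Against the type $-u$, a strategy $x$ earns at most $(1-\frac1{2n})x_0+(1-\frac1n)(1-x_0)$. So every SSE has $x_0=1$, and $\mathrm{OPT}(u)=1$.

Let $a_i(F)$ be the least best response to the pure row $i\ge1$. If $a(F)\ne\sigma$, the leader answers $(e_i,a_i(F))$ for the first $i$ with $a_i(F)\ne\sigma_i$. This pays her $1$, so it is an SSE, and it pays the follower $0$. A positive payoff therefore requires $a(F)=\sigma$.

Fix $i$, the follower's coins, and all coordinates of $\sigma$ except $\sigma_i$. Say that a query *tries* the value $a_i(F)$ if $a(F)$ is correct on rows $1,\dots,i-1$. Until $\sigma_i$ is tried, the answers are the same for all untried values of $\sigma_i$. So if the follower succeeds almost surely, he tries at least $(n-1)/2$ wrong values in expectation. Each wrong try is answered in row $i$. Summing over $i$ gives the bound. ∎

**Proof of Proposition 8.2.** Use rows $0,\dots,N$. Let $u^0(0,1)=1$ and $u^0(i,1)=2/3$ for $i\ge1$, and let column $2$ be constantly $1/3$. For $\ell\in[N]$, obtain $u^\ell$ by lowering entry $(\ell,1)$ to $0$. The class is $\{u^1,\dots,u^N\}$. Each member has maximin value $1/3$, so $(e_i,1)$ is inducible under $u^\ell$ exactly when $i\ne\ell$.

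For each $F$, fix $s_F\in\mathrm{SSE}(u^0,F)$ using at most two rows. If $s_F$ avoids row $\ell$, it is also an SSE for $u^\ell\le u^0$, and we let that leader choose it.

Fix the follower's coins and run him against the answers $s_F$. At most $2q$ rows appear. For every other $\ell$, the true interaction is identical to this run, and his output is correct for at most one such $\ell$. ∎

**Proof of Theorem 8.3(i).** We use sampling from the consistent hypotheses, as in Bshouty et al. [1996]. With an $\mathsf{NP}$ oracle, the witnesses of a polynomial-time relation can be sampled almost uniformly in randomized polynomial time [Jerrum et al., 1986].

Let $s$ maximize $v$ subject to $u(s)\ge M(u)+\varepsilon$. If there is no such $s$, or if $v(s)\le2\varepsilon$, any answer suffices. The follower makes one arbitrary query. He then performs one run for each $w\in\{0,\varepsilon,\dots,1-\varepsilon\}$ and each $j\in J$, with $G_k$ and $J$ as in Section 5.

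Put $\gamma=\varepsilon^2/(4n)$. To a secret $\theta$, a vector $q\in[0,1]^n$ and a number $t\in[0,1]$, associate the matrix

$$h(i,k)=q_k\big(u_\theta(i,k)-t\big)+\frac\varepsilon{2n}\Big(w+\frac\varepsilon2-v(i,k)\Big)\in[-2,2].$$

A *candidate* is such a triple, with $t$ and the entries of $q$ multiples of $\gamma/4$, for which:

- every row sum of $h$ is negative;
- $h(x,j)\le-\gamma/2$ on $G_j$;
- $h\ge\gamma/2$ at all earlier answers of this run.

Vertices of $G_j$ use at most two rows, so candidacy is a $\mathsf{coNP}$ property. Under $\mathsf P=\mathsf{NP}$, we can therefore test whether candidates remain and sample them.

While candidates remain, average polynomially many samples to get $\bar h$. By Hoeffding's inequality and a union bound over the entries, $\bar h$ is entrywise within $\gamma/4$ of the mean over all candidates, except with exponentially small probability. Submit the type of Lemma 5.1 for $\bar h$. The multiplier $4/\gamma$ suffices, so this type has a polynomial-size circuit.

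At the answer, $\bar h$ is negative, so the mean is below $\gamma/4$. If a fraction $p$ of the candidates is eliminated, then $(1-p)\gamma/2-2p<\gamma/4$, so $p\ge\gamma/10$. Hence each run ends after polynomially many queries with high probability, and we cut it off at that bound.

Now take $w$ with $v(s)-2\varepsilon\le w\le v(s)-\varepsilon$. Let $t=\max_{k\in J}\max_{x\in G_k}u(x,k)$, attained in column $j$. Then $t\ge M(u)+\varepsilon$. By the minimax theorem, some $q\in\Delta_n$ has $\sum_kq_ku(i,k)\le M(u)$ for all $i$. With the true $\theta$, the matrix $h$ has:

- row sums at most $-\varepsilon/2$;
- $h(x,j)\le-\gamma$ on $G_j$;
- $h\ge\gamma$ at every profile with $u\ge t$ and $v\le w$.

Rounding $q$ and $t$ changes each entry by at most $\gamma/2$, and so gives a candidate. Every query of this run offers $j$, so every answer has $u\ge t$. This candidate can therefore be eliminated only by an answer with $v>w$. ∎

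**Proof of Theorem 8.3(ii).** One-way functions imply a pseudorandom function family $g_\theta:\{0,1\}^\kappa\to\{1,2\}$. No polynomial-time algorithm with oracle access distinguishes it from a random function with non-negligible advantage [Goldreich et al., 1986; Håstad et al., 1999].

Use the rows $z\in\{0,1\}^\kappa$ and one extra row $\star$. Set

$$u(z,j)=\mathbf 1[j=g_\theta(z)],\qquad u(\star,1)=3/4,\qquad u(\star,2)=0.$$

Let $v(\star,1)=1$ and $v=0$ elsewhere. Averaging the two columns shows that $M(u)\le1/2$.

An informed follower reports $-u$ on the rows $z$ and $0$ on row $\star$. An available profile then pays the leader at most $\frac34x_\star+\frac12(1-x_\star)$. So $(e_\star,1)$ is the unique SSE.

The leader's rule is as follows. Given $F$, she draws $\kappa$ random rows $z$. If $g_\theta(z)$ is a best response to one of them, she answers $(e_z,g_\theta(z))$. This is an SSE that pays her $1$ and the follower $0$. Otherwise she finds an SSE by exhaustive search.

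Suppose $g_\theta$ is replaced by a random function. Over polynomially many queries, all drawn rows are distinct except with negligible probability. Each fresh row succeeds with conditional probability at least $1/2$, so exhaustive search is reached with negligible probability. The interaction up to that event can be simulated in polynomial time with oracle access to the function. The event therefore has negligible probability for $g_\theta$ as well. ∎
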